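\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage[sort]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Tc}{T_{\text{c}}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Problem}{Problem}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\begin{document}

\begin{frontmatter}

\title{Limits on the worst-case rate of linear distributed observers over jointly connected directed switching networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear distributed observers can converge exponentially over jointly connected switching networks, even when the links are directed.
This paper shows that, in the directed case, the rate they can guarantee and the plant instability they can tolerate vanish very quickly as the network grows.
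We consider all finite-dimensional linear observers whose gains depend only on time and on each agent's current set of in-neighbors.
We suppose that some mode of the plant is invisible to $m$ agents and that a connectivity window is at least two dwell times long.
First, if in-degree nine is allowed, then for observers of order subexponential in $m$, the worst-case decay rate plus the growth rate of that mode is at most exponentially small in $m$.
For bounded in-degree and a dominant mode invisible to half of the agents, a standard observer matches this bound up to the constant in the exponent.
Second, if in-degree two is allowed and $m$ is large, then the same sum is at most $3\exp(-\sqrt{m\ln m}/6)$ per window, whatever the order.
Thus, no auxiliary states or time-varying gains can recover the inverse polynomial rate available over undirected networks.
\end{abstract}

\end{frontmatter}

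\section{Introduction}
In distributed state estimation, each of $N$ agents measures a part of the output of a plant and reconstructs the whole state by communicating with its neighbors.
Two basic questions about such a scheme are how fast its errors are guaranteed to decay and how unstable the plant may be.

Over a static strongly connected network, every jointly observable linear plant admits a linear distributed observer \citep{ParkMartins17,MitraSundaram18},
and the decay rate can be assigned freely \citep{WangMorse18,KimShim20}.
This remains true for switching networks that have a dwell time and are strongly connected at every instant \citep{WangLiu20}.

Less is known for jointly connected networks.
\cite{LiuHuang22} proved that the observer of \cite{KimShim20} converges exponentially when the plant is neutrally stable and the links are undirected.
They emphasized the value of a guaranteed rate, and asked for extensions to more general plants and to directed networks.
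Several sufficient conditions have since appeared.
\cite{WangGuay23} treated unstable plants by averaging.
For leader-following problems with undirected links among the followers, \cite{Chen26} gave a bound below which instability can be tolerated.
\cite{Koo26} established exponential convergence over directed networks for polynomially unstable plants under a commutativity condition.
They also pointed out that increasing the coupling gains does not, in general, produce a prescribed rate.
Some designs overcome this obstacle by using additional information about the network.
The gains in \cite{Xu24} depend on reachability in the whole current graph, under an extra path condition.
The discrete-time scheme of \cite{Mitra22} selects neighbors by freshness indices, which depend on the history of the graph.
These results do not tell us whether a better linear design, with more states or with time-varying gains, could guarantee a useful rate over directed networks without such information.

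The purpose of this paper is to show that, for large networks, it cannot.
We allow every finite-dimensional linear observer whose gains are functions of time and of the agent's own current in-neighbors.
Let $D$ be its total order and let $-\chi$ be the decay rate that it guarantees over all admissible networks.
Suppose the connectivity window $\Tc$ is at least twice the dwell time, and the plant has an eigenvalue $\lambda$ with an eigenvector invisible to $m$ agents, where $m$ is large.
Theorem \ref{Th-order} shows that, if in-degree nine is allowed and $D$ is at most a fixed multiple of $2^{m/16}$, then
\begin{equation*}
 (\re\lambda-\chi)\Tc \le O\big((D+2)^{1/4}\,2^{-m/64}\big).
\end{equation*}
Theorem \ref{Th-any} shows that, if in-degree two is allowed, then for every $D$,
\begin{equation*}
 (\re\lambda-\chi)\Tc \le 3\,\ee^{-\sqrt{m\ln m}/6}.
\end{equation*}
For comparison, Theorem \ref{Th-design} shows that a standard observer attains an inverse exponential margin over directed networks of bounded in-degree, and an inverse polynomial margin over undirected networks.
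Consequently, for bounded in-degree, subexponential order, and a dominant mode invisible to half of the agents, the optimal margin over directed networks is $\ee^{-\Theta(N)}$ per window.

It is well known that particular consensus iterations and random walks can be exponentially slow on time-varying graphs \citep{OT09,Avin08}, whereas doubly stochastic iterations converge in polynomial time \citep{Nedic09}.
Those slow examples concern a given rule with nonnegative weights and no auxiliary state.
The influence of memory and linearity on the best achievable speed was raised for averaging by \cite{Olshevsky10}.
Lower bounds that exclude acceleration under a spectral gap model of switching were given by \cite{Sundararajan20}.
To our knowledge, no superpolynomial bound has been published that covers auxiliary states and gains of arbitrary sign.
The difficulty is that such an observer has no Markov chain interpretation and can amplify a weak signal at will.
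Our proofs show that amplification does not help, because an agent cannot tell along how many routes a signal has reached it.

\medskip\noindent
\emph{Notation.}
$\|\cdot\|$ is the Euclidean norm or its induced norm, $\otimes$ is the Kronecker product, and $\ee$ is Euler's number.
$\alpha(A)$ is the largest real part of an eigenvalue of $A$.
$\mathbb{E}$ denotes expectation.

\noindent
\emph{Terminology.}
A signed measure on a finite set $\Omega$ is a function $\mu:\Omega\to\RR$.
The mass of a subset is the sum of $\mu$ over it, and the mass of $\mu$ is the mass of $\Omega$.
Its total variation is $\|\mu\|_1=\sum_{\omega}|\mu(\omega)|$.
Mass and total variation are multiplicative under products of measures.
The unit mass at $\omega$ is $\delta_\omega$.

\section{Problem Formulation}
The plant and the local measurements are
\begin{equation}\label{eq-plant}
 \dot x(t)=Ax(t),\qquad y_i(t)=C_ix(t),\quad i=1,\ldots,N
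\end{equation}
where $x(t)\in\RR^n$ and $N\ge2$. Let $C$ be obtained by stacking $C_1,\ldots,C_N$.

The agents communicate over a directed switching graph\footnote{Appendix A collects our conventions on graphs.} $\mathcal{G}_{\sigma(t)}$,
in which $\mathcal{N}_i(t)$ is the set of agents that agent $i$ hears at time $t$.
Fix $\tau>0$, $\Tc\ge\tau$, and an integer $\Delta\ge1$.
We call the network \emph{admissible} if
\begin{enumerate}
 \item[(i)] it is constant on intervals $[t_j,t_{j+1})$ with $t_0=0$ and $t_{j+1}-t_j\ge\tau$;
 \item[(ii)] these intervals can be grouped into consecutive windows of length at most $\Tc$, over each of which the union graph is strongly connected;
 \item[(iii)] $\mathcal{N}_i(t)$ has at most $\Delta$ elements for all $i$ and $t$.
\end{enumerate}
Conditions (i) and (ii) are the directed version of the connectivity assumption in \cite{LiuHuang22}.
Condition (iii) is void for $\Delta\ge N-1$.

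By a \emph{linear distributed observer} we mean a system
\begin{align}
 \dot z_i&=\sum_{j\in\mathcal{N}_i(t)\cup\{i\}}\big(F_{ij}(t,\mathcal{N}_i(t))z_j+G_{ij}(t,\mathcal{N}_i(t))y_j\big)\notag\\
 \hat x_i&=H_i(t)z_i+\bar H_i(t)y_i,\qquad i=1,\ldots,N \label{eq-observer}
\end{align}
where each $z_i$ is finite-dimensional and, for each fixed neighbor set, all gains are piecewise continuous in $t$.
Its order is $D=\sum_i\dim z_i$.
Let $z$ stack the $z_i$ and let $e$ stack the errors $\hat x_i-x$.
The \emph{worst-case exponent} of the observer is
\begin{equation}\label{eq-chi}
 \chi=\sup\ \limsup_{t\to\infty}\frac1t\ln\|e(t)\|
\end{equation}
where the supremum is over all admissible networks and all $x(0)$, $z(0)$.
If $\chi<0$, then $-\chi$ is the guaranteed decay rate.
If $\chi>0$, then the error is unbounded for some admissible network and initial condition.

\begin{Problem}\label{Problem}
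 Given the plant \eqref{eq-plant} and the parameters $\tau,\Tc,\Delta$, determine how small $\chi$ can be made by an observer of the form \eqref{eq-observer}.
\end{Problem}

\begin{Remark}
 The gains in \eqref{eq-observer} may be designed centrally from $A$, all the $C_i$, $N$, $\tau$, $\Tc$, and $\Delta$.
 They may use the identities of the neighbors, have any sign, and grow with time.
 They may not depend on the switching signal except through $\mathcal{N}_i(t)$.
 The observer studied by \cite{KimShim20}, \cite{LiuHuang22}, and \cite{Koo26} has this form for any choice of coupling gains.
 So does a leader-following system under a linear dynamic protocol with such gains: take the leader as agent $1$ with $\hat x_1=y_1=x$, and include the physical state of follower $i$ in $z_i$.
\end{Remark}

We use the following assumptions.

\begin{Assumption}\label{Ass-obs}
 $(C,A)$ is an observable pair.
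\end{Assumption}

\begin{Assumption}\label{Ass-blind}
 There are $\lambda\in\mathbb{C}$ and a nonzero $v\in\mathbb{C}^n$ such that $Av=\lambda v$ and $C_iv=0$ for at least $m$ agents $i$.
\end{Assumption}

\begin{Assumption}\label{Ass-window}
 $\Tc\ge2\tau$.
\end{Assumption}

\begin{Remark}
 We call agent $i$ \emph{blind} if $C_iv=0$. By Assumption \ref{Ass-obs}, some agent is not blind.
 A limitation can only arise under a condition like Assumption \ref{Ass-blind}, since agents that observe the whole plant need not communicate.
 If Assumption \ref{Ass-window} fails, then every window contains a single graph, and any rate is achievable by \cite{WangLiu20}.
\end{Remark}

\section{Main results}
Under Assumption \ref{Ass-blind}, let $\mathcal{X}$ be the span of the real and imaginary parts of $v$.
It is $A$-invariant, and a blind agent measures zero whenever $x\in\mathcal{X}$.
Moreover,
\begin{equation}\label{eq-growth}
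 \lim_{t\to\infty}\frac1t\ln\|\ee^{At}x_0\|=\re\lambda,\qquad 0\ne x_0\in\mathcal{X}.
\end{equation}
For the two lower bounds on $\chi$, we restrict the joint state $w=(x,z)$ to the invariant space $\mathcal{W}=\mathcal{X}\times\RR^D$, whose dimension is at most $D+2$.
We may suppose $\chi<\infty$.

We use the windows $[k\Tc,(k+1)\Tc)$, $k=0,1,\ldots$.
A \emph{frame} is a pair of graphs, one for each half of a window.
It is admissible if both graphs have in-degrees at most $\Delta$ and their union is strongly connected.
By Assumption \ref{Ass-window}, every sequence of admissible frames is an admissible network.
Let $\Phi_k(f)$ be the transition matrix of $w$ across window $k$ under a frame $f$, admissible or not, and write $e(k\Tc)=E_kw(k\Tc)$.

The first lemma is a time-varying form of the norm construction of \cite{Rota60}.

\begin{Lemma}\label{Lemma-norm}
 Under Assumptions \ref{Ass-blind} and \ref{Ass-window}, let $\rho>\chi$.
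 There are an integer $k_0$ and seminorms $|\cdot|_k$ on $\mathcal{W}$, $k\ge k_0$, such that, for all $w$ and all admissible frames $f$,
 \begin{equation}\label{eq-norm}
  \|E_kw\|\le\ee^{\rho k\Tc}|w|_k,\qquad |\Phi_k(f)w|_{k+1}\le|w|_k.
 \end{equation}
\end{Lemma}

\begin{Proof}
 Applying \eqref{eq-chi} to a basis of $\mathcal{W}$ shows that, for each sequence of admissible frames,
 \begin{equation*}
  \sup_l\ \ee^{-\rho l\Tc}\|E_l\Phi_{l-1}(f_{l-1})\cdots\Phi_0(f_0)\|<\infty.
 \end{equation*}
 There are finitely many frames, so these sequences form a compact metrizable space in the product topology.
 For each integer $c$, the sequences for which the supremum is at most $c$ form a closed set.
 By Baire's theorem, one of these sets contains all sequences with some prefix $f_0,\ldots,f_{k_0-1}$.
 Transition matrices are invertible, so for $k\ge k_0$,
 \begin{equation*}
  |w|_k:=\sup\ \ee^{-\rho l\Tc}\|E_l\Phi_{l-1}(f_{l-1})\cdots\Phi_k(f_k)w\|
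 \end{equation*}
 is finite, where the supremum is over $l\ge k$ and admissible $f_k,\ldots,f_{l-1}$.
 Both inequalities follow from this definition.
\end{Proof}

Given an integer $L\ge1$, a \emph{pattern} is a list $S=(S_1,\ldots,S_L)$ of nonempty subsets of $\{1,\ldots,8\}$.
We identify $s\in\{1,\ldots,8\}^L$ with a pattern of singletons, and write $s\in S$ if $s_\ell\in S_\ell$ for all $\ell$. Put
\begin{equation}\label{eq-eps}
 \varepsilon=\sqrt{(D+2)\,2^{-L}}.
\end{equation}

\begin{Lemma}\label{Lemma-small}
 Let $|\cdot|$ be a seminorm on $\mathcal{W}$ and let $u_s\in\mathcal{W}$ for $s\in\{1,\ldots,8\}^L$.
 If $s$ is uniformly distributed, then
 \begin{equation*}
  \mathbb{E}|u_s|\le\varepsilon\max_S\Big|\sum_{s'\in S}u_{s'}\Big|.
 \end{equation*}
\end{Lemma}

\begin{Proof}
 Denote the maximum by $Q$.
 The theorem of \cite{John48}, applied to the quotient of $\mathcal{W}$ by the kernel of $|\cdot|$, gives a seminorm $|\cdot|_*$ induced by a positive semi-definite inner product such that $|w|_*\le|w|\le\sqrt{D+2}\,|w|_*$.
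 Take independent uniform signs $\xi_{\ell,a}$ and let $\xi_s=\prod_\ell\xi_{\ell,s_\ell}$.
 Splitting $\{1,\ldots,8\}$ according to sign for each $\ell$ expresses $\sum_s\xi_su_s$ as a signed sum of at most $2^L$ pattern sums.
 The variables $\xi_s$ are orthonormal, so
 \begin{equation*}
  \sum_s|u_s|_*^2=\mathbb{E}\Big|\sum_s\xi_su_s\Big|_*^2\le4^LQ^2.
 \end{equation*}
 By the Cauchy--Schwarz inequality, $8^{-L}\sum_s|u_s|_*\le2^{-L/2}Q$, and the claim follows.
\end{Proof}

We now describe the first family of frames.
Suppose $m\ge16L+5$ and $\Delta\ge9$. For $i\in\{1,2\}$, write $i'=3-i$.
From the blind agents, select two \emph{ladders}, each made of $L$ layers of eight agents, and five further agents $o_1,o_2,h_1,h_2,g_2$.
Let $\mathcal{U}$ be the set of all remaining agents. It contains every agent that is not blind. Fix $g_1\in\mathcal{U}$.

Given two patterns $S=(S^1,S^2)$, the graph in the first half of the window has exactly the following edges:
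\begin{enumerate}
 \item[(a)] a directed cycle runs through $\mathcal{U}$, unless $\mathcal{U}=\{g_1\}$;
 \item[(b)] $h_1$ and $h_2$ hear each other, and $g_1$, $g_2$, and all ladder agents hear $h_1$;
 \item[(c)] in layer $\ell$ of ladder $i$, the agents indexed by $S^i_\ell$, called \emph{open}, hear all agents of layer $\ell-1$, where layer $0$ is $\{g_i\}$;
 \item[(d)] $o_i$ hears all agents of layer $L$ of ladder $i$.
\end{enumerate}
The graph in the second half consists only of a subset $V$ of the four links
\begin{equation*}
 a_i=(o_i,g_{i'}),\qquad b_i=(o_i,h_i),\qquad i=1,2.
\end{equation*}
All in-degrees are at most nine.
In the first graph, every agent is reachable from $h_1$, and every agent reaches one of $h_1,o_1,o_2$.
Hence the frame $(S,V)$ is admissible whenever $V$ contains $\{b_1,b_2\}$, $\{a_1,b_2\}$, or $\{a_2,b_1\}$.
In particular, any three links suffice.

In the second half, the four links have distinct receivers, nobody hears these receivers, and the senders hear nobody. Therefore
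\begin{equation}\label{eq-additive}
 \Phi_k(S,V)=\Phi_k(S,\emptyset)+\sum_{d\in V}B^d_k(S).
\end{equation}
Here $B^d_k(S)w$ vanishes outside the state of the receiver of $d$.
It is a linear function, independent of $S$, of the mid-window states of the two ends of $d$ and of their measurements during the second half.
Since $B^d_k(S)$ is the difference of the transition matrices of two admissible frames, \eqref{eq-norm} gives
\begin{equation}\label{eq-toggle}
 |B^d_k(S)w|_{k+1}\le2|w|_k.
\end{equation}

Let $\mathcal{W}_1$ consist of the states that vanish outside $x$ and the agents of $\mathcal{U}$.
Let $\mathcal{W}_2$ consist of those that vanish outside $z_{g_2}$.
For $u\in\mathcal{W}_i$ and $k\ge j$, define
\begin{equation}\label{eq-cut}
 w_j=u,\qquad w_{k+1}=\Phi_k(S,\{a_i\})w_k
\end{equation}
and
\begin{equation}\label{eq-response}
 R_d^{k,j}(S^i)u=B^d_k(S)w_k,\qquad d\in\{a_i,b_i\}.
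\end{equation}
The frame in \eqref{eq-cut} is not admissible, because $h_1$ and $h_2$ hear only each other.
In particular, their states remain zero.
The next lemma justifies the notation in \eqref{eq-response} and records the structure of these responses.

\begin{Lemma}\label{Lemma-structure}
 For $i\in\{1,2\}$, $u\in\mathcal{W}_i$, and $d\in\{a_i,b_i\}$,
 \begin{enumerate}
  \item[(i)] the vector \eqref{eq-response} does not depend on $S^{i'}$, and it lies in $\mathcal{W}_{i'}$ if $d=a_i$;
  \item[(ii)] $R^{k,j}_d(S^i)u=\sum_{s\in S^i}R^{k,j}_d(s)u$;
  \item[(iii)] along \eqref{eq-cut},
  \begin{equation*}
   B_k^{b_{i'}}(S)w_k=\sum_{l=j}^{k-1}R^{k,l+1}_{b_{i'}}(S^{i'})\,R^{l,j}_{a_i}(S^i)u.
  \end{equation*}
 \end{enumerate}
\end{Lemma}
\noindent\emph{Proof:} The proof is given in Appendix B.

\medskip
By Lemmas \ref{Lemma-small} and \ref{Lemma-structure}, a ladder with a random pattern of singletons transmits only a fraction $\varepsilon$ of its largest response.
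It thus behaves almost like a cut while keeping the network admissible.
We use each ladder in this way to bound the largest response of the other.

\begin{Theorem}\label{Th-order}
 Under Assumptions \ref{Ass-obs} to \ref{Ass-window}, let $\Delta\ge9$ and $L=\lfloor(m-5)/16\rfloor$.
 Every observer \eqref{eq-observer} with $D+2\le2^{L-12}$ satisfies
 \begin{equation}\label{eq-main1}
  \chi\ge\re\lambda-\frac6{\Tc}\left(\frac{D+2}{2^L}\right)^{1/4}.
 \end{equation}
\end{Theorem}

\begin{Proof}
 Fix $\rho>\chi$ and take the seminorms of Lemma \ref{Lemma-norm}. Define
 \begin{equation}\label{eq-c}
  c_\kappa=2+2\varepsilon\sum_{p,q\ge0,\ p+q\le\kappa-2}c_pc_q,\qquad\kappa=0,1,\ldots.
 \end{equation}
 We claim that, for $k\ge j\ge k_0$, $i\in\{1,2\}$, $u\in\mathcal{W}_i$, every pattern $S^i$, and $d\in\{a_i,b_i\}$,
 \begin{align}
  \mathbb{E}|w_k|_k&\le\tfrac12c_{k-j}|u|_j \label{eq-claim1}\\
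  |R_d^{k,j}(S^i)u|_{k+1}&\le c_{k-j}|u|_j \label{eq-claim2}
 \end{align}
 where $w_k$ is given by \eqref{eq-cut} and $S^{i'}$ is a uniformly random pattern of singletons.

 We use induction on $\kappa=k-j$. Suppose \eqref{eq-claim2} holds for both ladders and all smaller differences, which is vacuous for $\kappa=0$.
 Let $j\le l<r<k$.
 By Lemma \ref{Lemma-structure}(i), the vector $u'=R^{l,j}_{a_i}(S^i)u$ is not random and belongs to $\mathcal{W}_{i'}$.
 Lemma \ref{Lemma-structure}(ii), Lemma \ref{Lemma-small}, and two uses of the induction hypothesis give
 \begin{align*}
  \mathbb{E}|R_{b_{i'}}^{r,l+1}(S^{i'})u'|_{r+1}
  &\le\varepsilon\,c_{r-l-1}|u'|_{l+1}\\
  &\le\varepsilon\,c_{r-l-1}c_{l-j}|u|_j.
 \end{align*}
 By \eqref{eq-additive},
 \begin{equation*}
  w_{r+1}=\Phi_r(S,\{a_i,b_{i'}\})w_r-B_r^{b_{i'}}(S)w_r
 \end{equation*}
 and the frame on the right is admissible.
 Hence, by \eqref{eq-norm} and Lemma \ref{Lemma-structure}(iii),
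 \begin{equation*}
  \mathbb{E}|w_k|_k\le\Big(1+\varepsilon\sum_{r=j}^{k-1}\sum_{l=j}^{r-1}c_{r-l-1}c_{l-j}\Big)|u|_j=\tfrac12c_\kappa|u|_j.
 \end{equation*}
 This is \eqref{eq-claim1}.
 The left side of \eqref{eq-claim2} does not depend on $S^{i'}$ and is at most $2|w_k|_k$ by \eqref{eq-toggle}.
 Taking expectations proves \eqref{eq-claim2} and completes the induction.

 Next, we estimate $c_\kappa$.
 The hypothesis on $D$ gives $\varepsilon\le1/64$, so $\theta:=1-4\sqrt\varepsilon\in[1/2,1)$.
 Let $Q_\kappa=\sum_{l=0}^{\kappa}c_l\theta^l$ and $Q_{-1}=0$. From \eqref{eq-c},
 \begin{equation*}
  Q_\kappa\le\frac2{1-\theta}\big(1+\varepsilon Q_{\kappa-1}^2\big)=\frac{1+\varepsilon Q_{\kappa-1}^2}{2\sqrt\varepsilon}.
 \end{equation*}
 By induction, $Q_\kappa\le\varepsilon^{-1/2}$, and thus $c_\kappa\le\varepsilon^{-1/2}\theta^{-\kappa}$.

 Finally, take $i=1$, $j=k_0$, and $u=(x_0,0)$ with $0\ne x_0\in\mathcal{X}$.
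 Along \eqref{eq-cut}, the blind agent $h_1$ has zero state and hence zero estimate.
 By \eqref{eq-norm} and \eqref{eq-claim1},
 \begin{align*}
  \|\ee^{A(k-k_0)\Tc}x_0\|&\le\mathbb{E}\|E_kw_k\|\\
  &\le\ee^{\rho k\Tc}\varepsilon^{-1/2}\theta^{-(k-k_0)}|u|_{k_0}.
 \end{align*}
 It follows from \eqref{eq-growth} that $(\re\lambda-\rho)\Tc\le-\ln\theta\le6\sqrt\varepsilon$.
 Since $\rho>\chi$ was arbitrary, \eqref{eq-main1} holds.
\end{Proof}

Theorem \ref{Th-order} leaves open what an observer of exponential order can do.
To treat every order, we use networks that switch on many time scales.
They allow a complete loss of communication to be written exactly as a signed combination of admissible networks.

\begin{Lemma}\label{Lemma-signed}
 Under Assumptions \ref{Ass-obs} to \ref{Ass-window}, let $\Delta\ge2$, and let the integers $K\ge4$ and $J\ge1$ satisfy
 \begin{equation}\label{eq-KJ}
  16KJ+3\le m,\qquad K^J\le4^K.
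 \end{equation}
 For each integer $b\ge1$, there are a blind agent $h$ and a signed measure $\mu$ on the sequences $\omega$ of $bK^J$ admissible frames, with mass one and $\|\mu\|_1\le9^b$, that have the following property.
 If any observer \eqref{eq-observer} is run under $\omega$ from the beginning of a window, with $x\in\mathcal{X}$ and $z=0$, then
 \begin{equation}\label{eq-cancel}
  \sum_\omega\mu(\omega)\,\hat x_h(t;\omega)=0
 \end{equation}
 at the end $t$ of each of these $bK^J$ windows.
\end{Lemma}
\noindent\emph{Proof:} The proof is given in Appendix C.

\begin{Theorem}\label{Th-any}
 Under the hypotheses of Lemma \ref{Lemma-signed}, every observer \eqref{eq-observer}, of any order, satisfies
 \begin{equation}\label{eq-main2}
  \chi\ge\re\lambda-\frac{3}{K^J\Tc}.
 \end{equation}
 Moreover, if $x(0)\in\mathcal{X}$ and $z(0)=0$, then for each $k=1,\ldots,K^J$ there is an admissible network for which
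 \begin{equation}\label{eq-finite}
  \|e(k\Tc)\|\ge\tfrac19\|x(k\Tc)\|.
 \end{equation}
 For all $m$ above an absolute constant, $K$ and $J$ can be chosen so that $K^J\ge\ee^{\sqrt{m\ln m}/6}$.
\end{Theorem}

\begin{Proof}
 The plant state does not depend on $\omega$, and $\mu$ has mass one.
 Thus \eqref{eq-cancel} gives $x(t)=\sum_\omega\mu(\omega)(x(t)-\hat x_h(t;\omega))$, and
 \begin{equation}\label{eq-tv}
  \|x(t)\|\le9^b\max_\omega\|e(t;\omega)\|.
 \end{equation}
 Starting at time zero with $b=1$ proves \eqref{eq-finite}.

 Now fix $\rho>\chi$ and apply Lemma \ref{Lemma-norm}.
 Start at time $k_0\Tc$ from $u=(x_0,0)$ with $0\ne x_0\in\mathcal{X}$.
 By \eqref{eq-norm} and \eqref{eq-tv},
 \begin{equation*}
  \|\ee^{AbK^J\Tc}x_0\|\le9^b\,\ee^{\rho(k_0+bK^J)\Tc}|u|_{k_0}.
 \end{equation*}
 Letting $b\to\infty$ gives $(\re\lambda-\rho)K^J\Tc\le\ln9<3$, which proves \eqref{eq-main2}.

 For the last assertion, take
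 \begin{equation*}
  K=\Big\lfloor\tfrac17\sqrt{m\ln m}\Big\rfloor,\qquad J=\Big\lfloor\tfrac38\sqrt{m/\ln m}\Big\rfloor.
 \end{equation*}
 Then $16KJ\le6m/7$ and $J\ln K=(3/16+o(1))\sqrt{m\ln m}$.
 Since $1/6<3/16<(\ln4)/7$, both \eqref{eq-KJ} and the asserted bound hold for large $m$.
\end{Proof}

It remains to compare these limits with what can be achieved.
We use the multi-sensor decomposition and observer structure of \cite{MitraSundaram18}, together with standard consensus estimates.
Under Assumption \ref{Ass-obs}, the intersections of the unobservable subspaces of agents $1,\ldots,p$ form a decreasing chain of $A$-invariant subspaces that ends in $\{0\}$.
In coordinates $(x^1,\ldots,x^N)$ adapted to this chain, $A=[A_{pq}]$ is block lower triangular,
$C_p=[\,C_{p1}\ \cdots\ C_{pp}\ \ 0\,]$, and each pair $(C_{pp},A_{pp})$ is observable. Some blocks may be empty.
Consider the observer
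\begin{align}
 \dot{\hat x}_p^p&=\sum_{q\le p}A_{pq}\hat x_p^q+P_p(y_p-C_p\hat x_p)\notag\\
 \dot{\hat x}_i^p&=\sum_{q\le p}A_{pq}\hat x_i^q+\gamma\sum_{j\in\mathcal{N}_i(t)}(\hat x_j^p-\hat x_i^p),\quad i\ne p \label{eq-design}
\end{align}
where $\gamma=1/(\Delta\Tc)$ and $P_p$ is chosen so that $\alpha(A_{pp}-P_pC_{pp})\le\alpha(A)-1/\Tc$.
It has the form \eqref{eq-observer} with $D=nN$.

\begin{Theorem}\label{Th-design}
 Under Assumption \ref{Ass-obs}, the observer \eqref{eq-design} satisfies
 \begin{equation}\label{eq-directed}
  \chi\le\alpha(A)-\frac1{(N-1)\Tc}\Big(\frac{\tau}{\ee\Delta\Tc}\Big)^{N-1}.
 \end{equation}
 If the supremum in \eqref{eq-chi} is restricted to undirected admissible networks, then
 \begin{equation}\label{eq-undirected}
  \chi\le\alpha(A)-\frac{\tau}{9\Delta N^2\Tc^2}.
 \end{equation}
\end{Theorem}

\begin{Proof}
 Let $\mathcal{L}_p(t)$ be the Laplacian with row and column $p$ removed.
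 Order the errors by $p$ and, for each $p$, place agent $p$ first.
 The error system is then block lower triangular with bounded coefficients.
 Its diagonal blocks are $A_{pp}-P_pC_{pp}$ and $I\otimes A_{pp}-\gamma\mathcal{L}_p(t)\otimes I$.
 The latter has transition matrix $\Psi(t,s)\otimes\ee^{A_{pp}(t-s)}$, where $\Psi$ is the transition matrix of
 \begin{equation}\label{eq-eta}
  \dot\eta=-\gamma\mathcal{L}_p(t)\eta.
 \end{equation}
 By variation of constants, a bound $\|\Psi(t,s)\|\le c\,\ee^{-\beta(t-s)}$ for all $t\ge s$ and all $p$, with $\beta\le1/\Tc$, implies $\chi\le\alpha(A)-\beta$.
 We derive such a bound in each case. Set $\eta_p=0$, and let $s$ be the beginning of a connectivity window.

 In the directed case, $\Psi$ is nonnegative with row sums at most one.
 Let $\eta_i(s)=1$ for $i\ne p$, and put $\zeta_i(t)=\ee^{\gamma\Delta(t-s)}(1-\eta_i(t))\ge0$.
 Then $\zeta_p\ge1$, and $\dot\zeta_i\ge\gamma\sum_{j\in\mathcal{N}_i(t)}\zeta_j$ for $i\ne p$.
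 In each window, every nonempty proper set of agents has an outgoing edge that is present for a time at least $\tau$.
 Since $\gamma\tau\le1$, induction shows that after $q\le N-1$ windows at least $q+1$ agents, including $p$, have $\zeta_i\ge(\gamma\tau)^q$.
 Thus, after $N-1$ windows, every row sum of $\Psi$ is at most $1-(\gamma\tau/\ee)^{N-1}$.
 This yields \eqref{eq-directed}.

 In the undirected case, $0\le\mathcal{L}_p(t)\le2\Delta I$, and $\|\eta\|$ is nonincreasing along every solution of \eqref{eq-eta}.
 Over a window $[s,s')$, let $Y=\int_s^{s'}\eta^T\mathcal{L}_p\eta\,dt$.
 The Cauchy--Schwarz inequality gives $\|\eta(t)-\eta(s)\|\le\gamma\sqrt{2\Delta\Tc Y}$.
 By the triangle inequality,
 \begin{equation*}
  \int_s^{s'}\eta(s)^T\mathcal{L}_p(t)\eta(s)\,dt\le(1+2\gamma\Delta\Tc)^2Y=9Y.
 \end{equation*}
 The left side is at least $\tau$ times the sum of $(\eta_i(s)-\eta_j(s))^2$ over the undirected edges of the union graph.
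 Each agent is joined to $p$ by a path of fewer than $N$ edges, so this sum is at least $\|\eta(s)\|^2/N^2$. Hence
 \begin{equation*}
  \|\eta(s')\|^2=\|\eta(s)\|^2-2\gamma Y\le\Big(1-\frac{2\gamma\tau}{9N^2}\Big)\|\eta(s)\|^2
 \end{equation*}
 which yields \eqref{eq-undirected}.
\end{Proof}

\begin{Corollary}\label{Cor}
 Fix $\Delta\ge9$ and the ratio $\Tc/\tau\ge2$.
 There are positive constants $\beta_1,\beta_2,N_0$, depending only on these two numbers, with the following property.
 Suppose $N\ge N_0$, $nN\le2^{N/64}$, and Assumptions \ref{Ass-obs} and \ref{Ass-blind} hold with $\re\lambda=\alpha(A)$ and $m\ge N/2$. Then
 \begin{equation*}
  \ee^{-\beta_1N}\le\Tc\,\sup\,(\alpha(A)-\chi)\le\ee^{-\beta_2N}
 \end{equation*}
 where the supremum is over all observers \eqref{eq-observer} of order $D\le2^{N/64}$.
\end{Corollary}

\begin{Proof}
 The left inequality follows from \eqref{eq-directed}.
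 For the right one, $L\ge N/32-2$ gives $(D+2)2^{-L}\le2^{3-N/64}$, so Theorem \ref{Th-order} applies for large $N$.
\end{Proof}

\begin{Remark}
 These results bear on both extensions proposed by \cite{LiuHuang22}.
 For a neutrally stable plant, exponential convergence survives the passage to directed networks, as \cite{Koo26} showed and \eqref{eq-directed} confirms.
 However, under the conditions of Corollary \ref{Cor}, the best guaranteed time constant changes from $O(N^2)$ to $\ee^{\Theta(N)}$ windows.
 For an unstable plant, once $\re\lambda$ exceeds the last term of \eqref{eq-main2}, every observer \eqref{eq-observer} has unbounded error on some admissible network.
\end{Remark}

\begin{Remark}
 The obstruction is not a shortage of information, since a message can reach every agent within $N-1$ windows.
 The gains of \cite{Mitra22} and \cite{Xu24} depend on more than the current in-neighbors, so their observers are not of the form \eqref{eq-observer}.
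 Theorem \ref{Th-any} shows that some departure from \eqref{eq-observer}, such as this dependence or a nonlinearity, is necessary even for an inverse polynomial margin when a fixed fraction of the agents is blind to a dominant mode.
\end{Remark}

\section{A numerical example}
We evaluate the bounds for a harmonic oscillator measured by one agent:
\begin{equation*}
 A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad C_1=\begin{bmatrix}1&0\end{bmatrix},\quad C_i=0\ \ (i\ge2).
\end{equation*}
Our constants have not been optimized, so the separation becomes visible only for large networks.
Let $\tau=1$, $\Tc=2$, $\Delta=9$, and $N=21508$.
Assumptions \ref{Ass-obs} to \ref{Ass-window} hold with $\re\lambda=0$ and $m=21507$.

Over undirected networks, \eqref{eq-undirected} shows that two states per agent guarantee a decay rate above $6\times10^{-12}$.
Over directed networks, Theorem \ref{Th-order} applies with $L=1343$.
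It shows that no observer \eqref{eq-observer} with $D+2\le2^{143}$ guarantees a rate above $3\cdot2^{-300}<2\times10^{-90}$.
Theorem \ref{Th-any} applies with $K=64$ and $J=21$.
It shows that no such observer of any order guarantees a rate above $1.5\cdot2^{-126}<2\times10^{-38}$.

\section{Conclusion}
We have bounded the worst-case performance, over jointly connected directed networks, of all linear observers whose gains depend on time and on the current in-neighbors.
Under the conditions of Corollary \ref{Cor}, the optimal sum of the guaranteed decay rate and the plant's growth rate is $\ee^{-\Theta(N)}$ per window.
Removing the restriction on the order cannot make it inverse polynomial.

Two gaps remain.
For unrestricted order and $m$ proportional to $N$, our bounds place the optimal margin between $\ee^{-O(N)}$ and $\ee^{-\Omega(\sqrt{N\ln N})}$ when the in-degree is bounded.
For subexponential order and unrestricted in-degree, they place it between $\ee^{-O(N\ln N)}$ and $\ee^{-\Omega(N)}$.
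We do not know the correct exponent in either case.

\section*{Appendix A: Notation on graph}
All graphs have node set $\{1,\ldots,N\}$ and no self-loops, and the switching signal $\sigma$ ranges over an indexing of all such graphs.
An edge $(j,i)$ means that $i$ \emph{hears} $j$. We call $j$ its sender and $i$ its receiver.
The in-degree of $i$ is the number of agents it hears.
A graph is undirected if it contains $(i,j)$ whenever it contains $(j,i)$.
It is strongly connected if a directed path leads from each node to every other node.
The union of several graphs contains all their edges.
The Laplacian is defined by $(\mathcal{L}\eta)_i=\sum_{j\in\mathcal{N}_i}(\eta_i-\eta_j)$.
We use unit weights, so the lower bounds on $\chi$ also hold for any class of weighted networks that contains ours.

\section*{Appendix B: Proof of Lemma \ref{Lemma-structure}}
Call $\mathcal{U}$ inlet $1$ and $\{g_2\}$ inlet $2$.
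Recall that $h_1$ and $h_2$ stay at zero along \eqref{eq-cut}.
All agents outside inlet $i$ start at zero and measure zero.
Indeed, they are blind if $i=1$, and $x=0$ if $i=2$.

(i) With $V=\{a_i\}$, the set formed by ladder $i'$ and $o_{i'}$ is heard by no agent outside it.
Only the gains of agents in this set depend on $S^{i'}$.
Hence the trajectories of $o_i$, $g_{i'}$, and $h_i$ do not depend on $S^{i'}$, and neither does \eqref{eq-response}.
The receiver of $a_i$ is $g_{i'}$, so the response for $d=a_i$ lies in $\mathcal{W}_{i'}$.

(ii) The only outside agent heard by inlet $i$ is $h_1$.
Thus the trajectory $Z_0$ of the state and measurement of $g_i$ does not depend on $S$.
Let $Z_\ell$ be the stacked trajectory of layer $\ell$ of ladder $i$.
An agent of this layer that is not open hears only $h_1$ and stays at zero.
If agent $a$ is open, then its neighbor sets are the same for all patterns in which it is open.
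Its trajectory is therefore a fixed linear function of $Z_{\ell-1}$. It follows that
\begin{equation*}
 Z_\ell=\sum_{a\in S^i_\ell}\mathcal{T}_{\ell,a}Z_{\ell-1}
\end{equation*}
for linear operators $\mathcal{T}_{\ell,a}$ on trajectories that do not depend on $S$. Consequently,
\begin{equation*}
 Z_L=\sum_{s\in S^i}\mathcal{T}_{L,s_L}\cdots\mathcal{T}_{1,s_1}Z_0.
\end{equation*}
The trajectories of $o_i$ and of inlet $i'$ are linear functions of $Z_L$ that do not depend on $S$.
The same is then true of \eqref{eq-response}, which proves (ii).

(iii) Let $\Phi^\emptyset_{k,j}=\Phi_{k-1}(S,\emptyset)\cdots\Phi_j(S,\emptyset)$, with $\Phi^\emptyset_{j,j}=I$.
By \eqref{eq-additive} and \eqref{eq-cut},
\begin{equation*}
 w_k=\Phi^\emptyset_{k,j}u+\sum_{l=j}^{k-1}\Phi^\emptyset_{k,l+1}R^{l,j}_{a_i}(S^i)u.
\end{equation*}
Starting from $u$ with $V=\emptyset$, the agents $o_{i'}$ and $h_{i'}$ stay at zero, so $B^{b_{i'}}_k(S)\Phi^\emptyset_{k,j}u=0$.
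Now start from any $u'\in\mathcal{W}_{i'}$ at time $(l+1)\Tc$.
Changing $V$ from $\emptyset$ to $\{a_{i'}\}$ affects only inlet $i$, ladder $i$, and $o_i$, since no other agent hears them.
In particular, it does not affect $o_{i'}$ or $h_{i'}$. Hence
\begin{equation*}
 B_k^{b_{i'}}(S)\Phi^\emptyset_{k,l+1}u'=R_{b_{i'}}^{k,l+1}(S^{i'})u'.
\end{equation*}
Taking $u'=R^{l,j}_{a_i}(S^i)u$ and summing over $l$ proves (iii). \hfill$\Box$

\section*{Appendix C: Proof of Lemma \ref{Lemma-signed}}
Certifying a lower bound by a signed measure that annihilates all available terms is the idea behind dual polynomials in query complexity; see \cite{BunThaler22}.
Here the available terms are not limited in degree. They are limited by having to follow a path through the network.

\medskip\noindent
\emph{Step 1: The networks.}
Let $M=8K$. From the blind agents, select a hub $h$ and layers $0,1,\ldots,MJ$ of two agents each.
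This uses $16KJ+3$ agents.
Let $\mathcal{U}$ be the nonempty set of remaining agents, and fix $g\in\mathcal{U}$.
A frame is specified by a nonempty set of \emph{open} agents in each layer. The other layer agents are \emph{closed}.

In the first half of the window, a directed cycle runs through $\mathcal{U}$ unless $\mathcal{U}=\{g\}$.
The open agents of layer $0$ hear $g$, the open agents of layer $\ell\ge1$ hear both agents of layer $\ell-1$, and $h$ hears both agents of the last layer.
In the second half, $g$ and all layer agents hear $h$. There are no other edges.
In the union, every agent reaches $h$ and is reachable from $h$.
All in-degrees are at most two, so the frame is admissible.

Call layer $0$ stage $J+1$. The next $M$ layers form stage $J$, the following $M$ layers form stage $J-1$, and so on down to stage $1$.
For $j=1,\ldots,J+1$, divide the $bK^J$ windows into consecutive \emph{$j$-periods} of $K^{j-1}$ windows.
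A \emph{cell} is a layer of stage $j$ together with a $j$-period.
A \emph{schedule} assigns to each cell one of the sets $\{1\},\{2\},\{1,2\}$, which lists the open agents of that layer throughout that period.
The measure $\mu$ will be supported on schedules.

\medskip\noindent
\emph{Step 2: The measure.}
On the three values of a cell, define
\begin{equation*}
 \mu_{\text{on}}=\delta_{\{1,2\}},\qquad
 \mu_{\text{off}}=\delta_{\{1\}}+\delta_{\{2\}}-\delta_{\{1,2\}}.
\end{equation*}
Both have mass one, $\|\mu_{\text{off}}\|_1=3$, and $(\mu_{\text{on}}+\mu_{\text{off}})/2$ is a probability measure.
Furthermore,
\begin{equation}\label{eq-off}
 \mu_{\text{off}}(\text{agent $a$ is open})=0,\qquad a=1,2.
\end{equation}

For $j\le J$, the cells of stage $j$ within one $(j+1)$-period form an \emph{array} with $M$ rows, ordered by layer, and $K$ columns, ordered by time.
A labeling $\xi$ of its cells by ``on'' and ``off'' defines a product measure $\mu_\xi$.
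Call $\xi$ \emph{passable} if there are $q_1\le\cdots\le q_M$ such that cell $(p,q_p)$ is on for every row $p$.
The sum of $2^{-MK}\mu_\xi$ over all labelings is a probability measure $\nu_0$.
Let $\nu_1$ be the part of this sum contributed by passable labelings.

Classify each passable labeling by its greedy sequence: $q_0=1$, and $q_p$ is the first column at or after $q_{p-1}$ whose cell in row $p$ is on.
Prescribing this sequence fixes exactly $M$ labels to be on and $q_M-1\le K-1$ labels to be off, and leaves the others free.
Summing over the free labels produces probability measures.
There are $\binom{M+K-1}{K-1}\le\binom{9K}{K}\le(9\ee)^K$ sequences, so
\begin{equation*}
 \|\nu_1\|_1\le(9\ee)^K\,2^{-8K}(3/2)^{K}\le4^{-K}.
\end{equation*}
Let $\nu$ be $\nu_0-\nu_1$ divided by its mass.
Then $\nu$ has mass one, is a linear combination of the $\mu_\xi$ with $\xi$ not passable, and satisfies
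\begin{equation*}
 \|\nu\|_1\le\frac{1+4^{-K}}{1-4^{-K}}\le\exp(3\cdot4^{-K}).
\end{equation*}

Let $\mu$ be the product of one copy of $\nu$ for each array and one copy of $\mu_{\text{off}}$ for each of the $b$ cells of layer $0$.
It has mass one. By \eqref{eq-KJ} and $K\ge4$, the number of arrays is
\begin{equation*}
 b\sum_{j=1}^JK^{J-j}\le\frac{bK^J}{K-1}\le\frac{b\,4^K}3.
\end{equation*}
Hence $\|\mu\|_1\le(3\ee)^b\le9^b$.

\medskip\noindent
\emph{Step 3: Expansion along paths.}
Regard $\mathcal{U}$ together with the plant as a single node.
The graph in each half-window is then acyclic.
By repeated variation of constants, each block of the half-window transition matrix is a finite sum over the directed paths between the corresponding nodes, including paths of length zero.
The term of a path is an iterated integral that involves only the gains of the nodes on that path.
The gains of $\mathcal{U}$ and $h$ do not depend on the schedule.
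Those of a layer agent depend on it only in first halves, and only through whether that agent is open.

A \emph{trail} is a concatenation of such paths, one for each half-window up to time $t$, that starts at $\mathcal{U}$ and ends at $h$.
The paths are taken in the graphs in which all agents are open.
A trail also carries a \emph{mark}, open or closed, for each layer agent on each of its first-half paths.
An agent entered by a first-half edge must be marked open.
A schedule is \emph{compatible} with the trail if all the marks are correct.
Since the initial state is supported on the node $\mathcal{U}$, multiplying the transition matrices gives
\begin{equation*}
 z_h(t;\omega)=\sum_{\pi\ \text{compatible with}\ \omega}u_\pi
\end{equation*}
where $\pi$ ranges over trails and the vector $u_\pi$ does not depend on $\omega$.
As $h$ is blind, $\hat x_h=H_h(t)z_h$.
It therefore suffices to show that the schedules compatible with any given trail have $\mu$-mass zero.

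\medskip\noindent
\emph{Step 4: Cancellation.}
The measure $\mu$ is a linear combination of product measures given by labelings of all cells, in which layer $0$ is always off and no array is passable.
Fix such a labeling and a trail.
Compatibility imposes a separate constraint on each cell, so the mass of the compatible schedules is a product over cells.
Suppose, for a contradiction, that this product is nonzero.

If only one agent is marked in a cell and at least one of its marks is open, then the constraint on that cell is either contradictory or says exactly that this agent is open.
By \eqref{eq-off}, we obtain:
\begin{quote}
 $(*)$ A cell that has an open mark, and in which only one agent is marked, is labeled on.
\end{quote}

We show by induction on $j=1,\ldots,J+1$ that no cell of stage $j$ has both agents marked.
A $1$-period is a single window, and a first-half path meets each layer at most once. Thus the assertion holds for $j=1$.

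Suppose it holds for some $j\le J$, and both agents of a layer of stage $j+1$ are marked within one $(j+1)$-period.
From a layer agent, the trail can move only to the next layer, or from the last layer to $h$.
To get from one of the two marked agents to the other, it must therefore pass through all later layers and then through $h$.
In particular, it enters the $M$ layers of stage $j$ by first-half edges, in order, within this $(j+1)$-period.
The corresponding cells have open marks and lie in nondecreasing columns of one array.
By the induction hypothesis and $(*)$, they are all labeled on.
That array is then passable, which is excluded. This completes the induction.

Finally, the trail can leave $\mathcal{U}$ only by a first-half edge into layer $0$.
The corresponding cell has an open mark and, as just shown, only one marked agent.
By $(*)$ it is labeled on, whereas every cell of layer $0$ is off.
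This contradiction proves \eqref{eq-cancel}. \hfill$\Box$

\end{document}
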